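# Adaptive Greedy Approximation: Bounding the Smoothness Parameter with a Single Failed Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger's adaptive greedy algorithm approximates noisy data without knowing the smoothness parameter of the exact function. His main theorem states that the algorithm never overestimates this parameter, and that a discrepancy principle is both sufficient and necessary for the estimates to increase.

We give a short, self-contained proof with the original hypotheses and constants. When a greedy step fails, the dictionary lies in an explicit half-space. This gives a computable lower bound $\rho$ for the distance from the data to the convex hull of the dictionary. The update rule is then a triangle inequality, and the discrepancy principle says that $\rho$ is at most the noise level. The argument also yields a sharper rule that allows inexact minimization.

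**Keywords:** Greedy Algorithm, Data Noise, Discrepancy Principle, Separating Hyperplane
**AMS Subject Classification:** 41A46, 41A65

## 1 Introduction

Let $H$ be a real Hilbert space and $G$ a nonempty subset of its closed unit ball, for instance a family of ridge functions or radial basis functions. Write $G_b:=b\cdot G$. Every $f$ in the closed convex hull $\overline{\mathrm{co}}(G_B)$ can be approximated at the rate $\mathcal O(k^{-1/2})$ by averages of $k$ elements of $G_B$, and these can be selected greedily, one at a time (cf. [2, 5, 8]). To use this in practice one has to deal with two obstacles:

1. Instead of $f$, only data $y$ with $\|f-y\|\le\xi$ are given.
2. The smoothness parameter $B$ is unknown.

Burger and Hofinger [4] treated the first. Hofinger [7] treated both, by working with a guess $b\le B$ that is raised whenever the iteration gets stuck.

To describe his method, let $F:=\|y\|>0$, fix $\tau\ge4\xi/F$, and set

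$$M:=(1+\tau)(b^2+F^2).\tag{1.1}$$

(In [7] the data are denoted by $f^\delta$.) We call an iterate $f_k\in H$ with index $k\ge0$ *admissible* if its residual $r:=\|y-f_k\|$ satisfies $kr^2\le M$. An element $g\in G_b$ is a *valid update* of $f_k$ if

$$f_{k+1}:=\frac{kf_k+g}{k+1}$$

is admissible with index $k+1$.

**Algorithm 1.1:** The adaptive greedy algorithm of [7, Algorithm 4.1].

---

1. Start with $b=b_0\in(0,B]$, $k=0$ and $f_0=0$.

2. While $f_k$ has a valid update, apply one and increase $k$ by one.

3. Stop if the residual obeys the discrepancy principle

$$r\le r_\xi:=\frac{2M\xi}{\tau(b^2+F^2)+2F(F-\xi)}\,.\tag{1.2}$$

4. Otherwise replace $b$ by

$$\tilde b:=b\,\frac{2(F+\xi)(M+rF)}{2M(F+2\xi)-r\big(\tau(b^2+F^2)-4\xi F\big)}\,,\tag{1.3}$$

   recompute $M$, and return to step 2 with the current $k$ and $f_k$.

---

The main result of [7], Theorem 4.6, states that $\tilde b\le B$, and that (1.2) is exactly what keeps the guesses increasing. The only earlier proof we know is the original one. It has four stages:

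1. An inequality is derived for the best convex combination with an arbitrary weight ([7, Lemma 2.1 to Theorem 2.3]).
2. An induction with a tailored sequence of tolerances $\varepsilon_k$ shows that the iteration reaches a certain index $k_*$ ([7, Theorem 3.1]).
3. The residual at $k_*$ is estimated in terms of an auxiliary parameter $\eta$ ([7, Theorem 3.2]).
4. The parameter $\eta$ is eliminated. The resulting estimate contains $B$ in both numerator and denominator, and is solved for $B$ ([7, Section 4]).

Our proof looks only at the step that fails. One difference of two squares replaces the weighted inequality, the tolerances and the induction. We then bound the distance to the convex hull from below, rather than the residual from above. This bound $\rho$ does not involve $B$, and it turns (1.2) and (1.3) into

$$\rho\le\xi\qquad\text{and}\qquad\tilde b=b\,\frac{F+\xi}{F+2\xi-\rho}\,.$$

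All assertions can be read off from these two formulas.

The ingredients have precedents. Expanding a square and passing a linear inequality to the convex hull underlies [2, 5, 8] as well as [7, Theorem 2.3]. In content, our Lemma 2.1 is the contrapositive of the induction step of [7, Theorem 3.1], proved directly. The comparison of $f$ with $(b/B)f$ is Hofinger's. Measuring the error of a sum instead of an average is customary in proofs of Blackwell's approachability theorem [3]. The view of a failed step as a certificate is closest to Kalantari's triangle algorithm [9], where the absence of a pivot gives a separating hyperplane and determines the distance to the hull within a factor of two. Level-set methods also raise a norm bound by means of certificates (cf. [1] and [6, Section 4]). Their rules use the optimal value of a linear subproblem, whereas (1.3) needs only the norm of the residual.

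Section 2 contains the one lemma we need, and Section 3 the proof of the theorem. Section 4, on which that proof does not depend, improves the update rule.

## 2 Convex Separation at a Failed Greedy Step

We use the abbreviations

$$d:=\operatorname{dist}\big(y,\overline{\mathrm{co}}(G_b)\big),\qquad A:=M-b^2+F^2=\tau(b^2+F^2)+2F^2.$$

**Lemma 2.1.** *If $f_k\in H$ is admissible and has no valid update, then*

$$A\le2d\,\big(F+\sqrt{kM}\big).\tag{2.1}$$

*Proof.* Put $u:=y+k(y-f_k)$. Admissibility means $\|u-y\|^2\le kM$. Since $(k+1)(y-f_{k+1})=u-g$, the absence of a valid update means $\|u-g\|^2>(k+1)M$ for all $g\in G_b$. Subtracting,

$$M<\|u-g\|^2-\|u-y\|^2=2\langle u,y-g\rangle+\|g\|^2-F^2.$$

As $\|g\|\le b$, the closed half-space $\{p\in H: A\le2\langle u,y-p\rangle\}$ contains $G_b$, and hence $\overline{\mathrm{co}}(G_b)$. The Cauchy–Schwarz inequality gives $A\le2d\,\|u\|$, and $\|u\|\le F+\sqrt{kM}$. $\square$

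The lemma makes no assumption on how $f_k$ was obtained. It therefore applies unchanged to iterates that were built with earlier values of $b$.

## 3 The Update Rule for Noisy Data with Unknown Smoothness

Let $f\in\overline{\mathrm{co}}(G_B)$, $\|f-y\|\le\xi$ and $0<b\le B$. Then $\frac bBf\in\overline{\mathrm{co}}(G_b)$ and $\|f\|\le F+\xi$, so the triangle inequality gives $d\le\xi+(1-\frac bB)(F+\xi)$. We may thus fix a *total noise level* $\delta$ with

$$d\le\delta\le F+2\xi-\frac bB(F+\xi).\tag{3.1}$$

Any such $\delta$ will do. The right-hand side is the bound used in [7].

In [7] the greedy iteration can end in two ways. Either no valid update exists, as in Algorithm 1.1, or the iteration reaches the prescribed index

$$k_*:=\left\lceil\frac{(A-2\delta F)^2}{4\delta^2M}\right\rceil\qquad(k_*:=\infty\ \text{ if }\ \delta=0).\tag{3.2}$$

This is the index of [7, (3.2)], in whose notation $(1+\eta)M_0=M$ and $\eta M_0=A-2\delta F$. We state the theorem so that it covers both endings.

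**Theorem 3.1** (Hofinger [7, Theorem 4.6])**.** *Let $f\in\overline{\mathrm{co}}(G_B)$, $\|f-y\|\le\xi$, $0<b\le B$ and $\tau\ge4\xi/F$. Let $M$ be given by (1.1), and let $f_k$ be admissible with residual $r$.*

*(i) If $f_k$ has no valid update, then $k\ge k_*$. Thus the iteration can always be continued up to $k_*$.*

*(ii) If $k\ge k_*$, then the denominator in (1.3) is positive and $\tilde b\le B$.*

*(iii) If $k\ge k_*$, then $\tilde b-b$ has the same sign as $r-r_\xi$. Thus every update permitted by the discrepancy principle increases $b$. The principle is also necessary for monotonicity, since $\tilde b\ge b$ forces $r\ge r_\xi$.*

*Consequently the successive values $b_j$ in Algorithm 1.1 increase, and their limit or last value is at most $B$.*

*Proof.* The condition on $\tau$ gives $A\ge2F(F+2\xi)$, so $A>2\delta F$ and $A>2\xi F$. Hence $k\ge k_*$ is just another way of writing

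$$A\le2\delta\,\big(F+\sqrt{kM}\big).\tag{3.3}$$

Since $d\le\delta$, Lemma 2.1 proves (i).

Now assume (3.3). Multiply it by $r$ and use admissibility in the form $r\sqrt{kM}\le M$. This gives

$$\rho:=\frac{rA}{2(M+rF)}\le\delta.\tag{3.4}$$

The denominator in (1.3) equals $2(M+rF)(F+2\xi)-rA=2(M+rF)(F+2\xi-\rho)$. By (3.1) and (3.4),

$$F+2\xi-\rho\ \ge\ \frac bB(F+\xi)\ >\ 0 .$$

So the denominator is positive, and

$$\tilde b=b\,\frac{F+\xi}{F+2\xi-\rho}\le B,\tag{3.5}$$

which is (ii).

By (3.5), $\tilde b-b$ has the sign of $\rho-\xi$. This is the sign of

$$rA-2\xi(M+rF)=(A-2\xi F)(r-r_\xi),$$

which proves (iii).

Finally, by (i)–(iii), step 4 of Algorithm 1.1 replaces $b$ by a value in $(b,B]$. This increases $M$, so the current iterate remains admissible and the hypotheses hold again in the next round. $\square$

The decrease that the discrepancy principle prevents can really occur.

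**Remark 3.2.** Take $H=\mathbb R$, $G=\{1\}$, $f=B=\xi=1$, $y=\tau=2$ and $b=1/2$. Then $M=51/4$, and $f_k=1/2$ for $k\ge1$. Step 2 ends at $k=5$ with $r=3/2<r_\xi=51/25$. If step 3 were skipped, (1.3) would return $\tilde b=7/15<b$.

## 4 A Sharper Rule for Inexact Minimization

A numerical search may overlook a valid update, and (1.3) can then overestimate $B$ (cf. [7, Section 5]). Suppose that the search minimizes the squared residual to within $\varepsilon/(k+1)^2$, where $\varepsilon\ge0$, and that the element it returns is not valid. Then we still know that

$$\Big\|y-\frac{kf_k+g}{k+1}\Big\|^2>\frac M{k+1}-\frac{\varepsilon}{(k+1)^2}\qquad\text{for all } g\in G_b.\tag{4.1}$$

This only shifts the half-space of Lemma 2.1. We can also use a better triangle inequality than the one behind (3.1).

**Corollary 4.1.** *Let $f\in\overline{\mathrm{co}}(G_B)$, $\|f-y\|\le\xi$ and $0<b\le B$, and let $M$ be given by (1.1) with any $\tau\ge0$. Suppose that $f_k$ is admissible with residual $r$, that (4.1) holds, and that*

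$$\rho_\varepsilon:=\frac{r(A-\varepsilon)}{2(M+rF)}>\xi.$$

*Then $\rho_\varepsilon<F$ and*

$$b<\hat b:=b\,\frac{F-\xi}{F-\rho_\varepsilon}\le B.\tag{4.2}$$

*Proof.* In the proof of Lemma 2.1 we now have $\|u-g\|^2>(k+1)M-\varepsilon$, so (2.1) holds with $A-\varepsilon$ in place of $A$. Multiplying by $r$ as before gives $\rho_\varepsilon\le d$. With $\theta:=b/B$,

$$\xi<\rho_\varepsilon\le\|y-\theta f\|=\|(1-\theta)y+\theta(y-f)\|\le(1-\theta)F+\theta\xi.$$

This forces $F>\xi$, and then $F-\xi>F-\rho_\varepsilon\ge\theta(F-\xi)>0$, which is (4.2). $\square$

**Remark 4.2.** Let $\varepsilon=0$ and $\rho>\xi$. The fraction in (3.5) arises from the one in (4.2) by adding $2\xi$ to numerator and denominator. Since these fractions exceed one, we get $\tilde b\le\hat b\le B$. The first inequality is strict whenever $\xi>0$.
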